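\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mH}{\mathcal H}
\newcommand{\mU}{\mathcal U}
\newcommand{\mV}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\osc}{osc}

\title{The Atoms of Variation Brownian Kernel Ladders:\\
Exact Cost and the Exchange of Width for Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depth-$L$ atom of a Variation Brownian Kernel Ladder (VBKL) is defined by
the existence of a factorization into $L-1$ Cameron--Martin profiles. We ask
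how to recognize an atom from the function alone, and what a fixed number of
atoms can represent. We prove that a continuous function $f$ on an interval,
with $f(0)=0$, is a depth-$L$ atom if and only if
\[
\int_{\R}\Big(\sum_{x:\,f(x)=z}|f'(x)|\Big)^{1/(2^{L-1}-1)}\dd z\le1 .
\]
An explicit multiple of this integral is the least total energy of the
profiles. The formula turns minimum-energy interpolation by one path into a
convex program at every depth, and it evaluates the large-deviation rate
function of iterated Brownian motion. We then use it to determine the exchange
rate between width and depth. For $M\ge3$, the least depth at which every
anchored $s$-H\"older function on $[0,1]$ is exactly a linear combination of
$M$ atoms is $\frac{M-1}{M-2}\log_2(1/s)+O(1)$, with an absolute error term.
Hence, for $K\ge3$, the least depth at which $M$ atoms represent every element
of the univariate depth-$K$ variation space is $\frac{M-1}{M-2}K+O(1)$. Three
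atoms need twice the depth, and two atoms do not suffice at any depth.
\end{abstract}

\section{Introduction}\label{sec:intro}

A deep model specifies its functions through their factorizations. To
understand the bias of the model, one would like to eliminate the hidden
layers and read the cost of a function from the function itself. This has been
done for shallow ReLU networks \citep{savarese2019,ongie2020,parhi2021} and
for deep linear networks \citep{dai2021}. For deep nonlinear networks, known
results describe the quasi-Banach structure of the cost \citep{ongie2026},
study its limit at infinite depth \citep{jacot2023}, or show that on the line
it is equivalent to the shallow cost \citep{nakhleh2026}.

The Variation Brownian Kernel Ladder of \citet{vbkl} isolates the
compositional part of this problem. It builds on the Brownian models of
\citet{follain2025} and \citet{bkl}. An atom of its dictionary $\mU_L$ is a
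linear projection followed by $L-1$ profiles from the unit ball of the
Brownian RKHS. The space $\mV^{(L)}$ consists of the integrals of atoms
against finite signed measures. \citet{vbkl} shows that atoms are H\"older
continuous, that the spaces grow strictly with depth, and that $M$ atoms
approximate every element of $\mV^{(L)}$ with error $O(M^{-1/2})$. The
dictionary itself is described only recursively, as a union of RKHS balls
indexed by the preceding dictionary. This leads to our question:
\emph{which functions are atoms, and how many atoms does an exact
representation require?}

Both parts are answered by one quantity, the total slope with which a function
crosses a level,
\[
w_f(z)=\sum_{x:\,f(x)=z}|f'(x)| .
\]
The integral of $w_f$ is the Brownian energy of $f$. We show that the integrals
of $w_f^{1/3},w_f^{1/7},w_f^{1/15},\dots$ play exactly the same role at depths
$3,4,5,\dots$. Depth therefore discounts oscillations that pass repeatedly
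through the same values. A sum of atoms can use this discount only if its
summands take turns in following the target. Counting the turns gives the
exchange rate $(M-1)/(M-2)$.

\paragraph{Classical superposition theorems.}
The closest earlier results come from real analysis. \citet{barymenchoff1928}
proved that a continuous function is a composition of two absolutely
continuous functions if and only if the values it takes at points without a
finite derivative form a null set. In our notation this says that $w_f<\infty$
almost everywhere. Further absolutely continuous factors give nothing new. The
device of reparametrizing the range by a primitive of a level-set quantity
comes from this theory; see \citet{banachsaks1928} and
\citet[Chapter~IX]{saks1937}. \citet{bary1930} then proved that every
continuous function is a sum of three such compositions, and that two do not
suffice. Our construction uses the classical idea of placing new oscillations
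where a summand is constant. These theorems ask only for integrable
derivatives, so they cannot distinguish depths. Theorems~\ref{thm:cost}
and~\ref{thm:exchange} are sharp quantitative forms of them. We know of no
earlier version of the cost formula or of the exchange rate.

\paragraph{Deep kernels and iterated Brownian motion.}
Representer theorems reduce learning with composed RKHS functions to
finite-dimensional problems, which are in general nonconvex
\citep{bohn2019,chen2026}. Compositions of Cameron--Martin functions also
appear in the functional limit theorems for iterated Brownian motion and
related processes \citep{hu1995,csaki1995,parekh2023}. There too the limiting
objects are described through their factors. The cost formula removes the
factors in both settings.

\paragraph{Width against depth.}
Depth separations for ReLU networks compare the numbers of units needed to
reach a given accuracy \citep{telgarsky2016,eldan2016}. Here each unit is an
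arbitrary Sobolev function and the representation is exact. Parameter counting
is unavailable, and our lower bound instead follows the summands of a
hypothetical representation through a sequence of nested intervals.

\paragraph{Scope of the results.}
Atoms are ridge functions, so their characterization holds in every dimension.
The exchange rate concerns univariate functions and ridge functions. Its
additive constants are not optimized. We make no statistical claims.

\medskip
We make three contributions.
\begin{enumerate}
\item \textbf{Exact cost of an atom.} We give a necessary and sufficient
condition for membership in $\mU_L$, the least total energy of a
factorization, and an explicit optimal factorization. No constants are lost.
\item \textbf{Elimination of the hidden layers.} Minimum-energy interpolation
of $n$ points by one path reduces to a strictly convex program in at most $n$
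variables. The rate function of iterated Brownian motion becomes explicit.
\item \textbf{Sharp exchange of width for depth.} We determine, within an
absolute number of layers, the depth that $M$ atoms need to represent a
H\"older class or a full variation space.
\end{enumerate}

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:cost}
and~\ref{sec:exchange} state the results, which are listed in
Table~\ref{tab:results}. They are proved in Section~\ref{sec:proofs} with the
help of the lemmas in Appendix~\ref{app:lemmas}.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Result & Content & Page\\
\midrule
Theorem~\ref{thm:cost} & Level-set characterization of the dictionary
& \pageref{thm:cost}\\
Corollary~\ref{cor:convex} & Convex form of single-path interpolation
& \pageref{cor:convex}\\
Corollary~\ref{cor:ldp} & Rate function of iterated Brownian motion
& \pageref{cor:ldp}\\
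Theorem~\ref{thm:exchange} & Exchange rate for H\"older classes
& \pageref{thm:exchange}\\
Corollary~\ref{cor:hull} & Replacing the signed measure by $M$ atoms
& \pageref{cor:hull}\\
Proposition~\ref{prop:queue} & Exact representation by $M$ atoms
& \pageref{prop:queue}\\
\bottomrule
\end{tabular}
\caption{The results of the paper.}\label{tab:results}
\end{table}

\section{Notation}\label{sec:notation}

We write $|E|$ for Lebesgue outer measure, $[n]=\{1,\dots,n\}$, and
$\osc(f,Q)=\sup_Qf-\inf_Qf$. The Brownian RKHS $\mH$ consists of the locally
absolutely continuous functions $g:\R\to\R$ with $g(0)=0$ and finite
\emph{energy} $\|g\|^2=\int_\R|g'|^2$. Throughout, $I$ is a nondegenerate
compact interval containing $0$, and $C_0(I)$ is the space of continuous
functions on $I$ that vanish at $0$. For $0<s<1$, the class $C_0^s$ consists of
the $f\in C_0([0,1])$ with
$[f]_s:=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^s<\infty$.

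\subsection{Dictionaries and Variation Spaces}

For $L\ge2$ let
\[
\mU_L(I):=\big\{(g_{L-1}\circ\dots\circ g_1)|_I:\ g_j\in\mH,\ \|g_j\|\le1\big\}.
\]
On a compact connected domain $\mathcal X\subseteq\R^d$ containing the origin,
the atoms of \citet{vbkl} are the functions $x\mapsto f(\omega^\top x)$, where
$\omega$ is an admissible unit direction and
$f\in\mU_L(\omega^\top\mathcal X)$. It is therefore enough to describe
$\mU_L(I)$.

For the variation spaces we take $\mathcal X=[0,1]$ with an input measure of
full support, and we write $\mU_L=\mU_L([0,1])$. The space $\mV^{(L)}$ consists
of the continuous functions $\int_{\mU_L}u\dd\mu(u)$, where $\mu$ is a finite
signed Borel measure. Its subset $\mV_M^{(L)}$ consists of the linear
combinations of at most $M$ atoms. We use two facts from
\citet[Lemma~B15 and Theorem~1]{vbkl}:
\begin{equation}\label{eq:source}
\mU_L\text{ is compact in }C([0,1]),\qquad
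\mV^{(L)}\subseteq C_0^{s}\ \text{ for }s=2^{1-L}.
\end{equation}

\subsection{Level-Set Energies}

Let $f:I\to\R$ be continuous, and let $D_f$ be the Borel set on which $f$ has a
finite derivative, one-sided at the endpoints. Put $|f'(x)|:=\infty$ for
$x\notin D_f$. For $0<r\le1$ define
\[
w_f(z):=\sum_{x\in f^{-1}(z)}|f'(x)|,\qquad
\Lambda_r(f):=\int_\R w_f(z)^r\dd z,\qquad
r_L:=\frac1{2^{L-1}-1}.
\]
Each set $\{w_f>t\}$ is a countable union of projections of Borel sets, so
$w_f$ is Lebesgue measurable. For $c\ne0$ and $L\ge3$ we have
\begin{equation}\label{eq:scaling}
\Lambda_r(cf)=|c|^{1+r}\Lambda_r(f),\qquad r_{L-1}=\frac{2r_L}{1-r_L}.
\end{equation}
The set $D_f$ is a countable union of measurable sets on which $f$ is
Lipschitz. Hence the area formula
\citep[Theorems~3.1.8 and~3.2.5]{federer1969} gives, for every Lebesgue
measurable $\phi\ge0$,
\begin{equation}\label{eq:area}
\int_{D_f}\phi\,|f'|\dd x=\int_\R\ \sum_{x\in D_f\cap f^{-1}(z)}\phi(x)\dd z .
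\end{equation}

\section{The Exact Cost of an Atom}\label{sec:cost}

\subsection{Characterization of the Dictionary}

We begin with a single path. The next theorem describes it without reference
to its hidden layers.

\begin{theorem}[Level-set characterization of the dictionary]\label{thm:cost}
Let $L\ge2$ and $f\in C_0(I)$. Set $k:=L-1$, $r:=r_L$, and
\[
\pi_j:=\frac{2^{j-1}}{2^k-1}\quad(j\in[k]),\qquad
\beta_L:=\prod_{j=1}^k\pi_j^{-\pi_j}.
\]
\begin{enumerate}[(i)]
\item \textnormal{Membership.} One has $f\in\mU_L(I)$ if and only if
$\Lambda_r(f)\le1$.
\item \textnormal{Representation cost.} The function $f$ is a composition of
$k$ elements of $\mH$ if and only if $\Lambda_r(f)<\infty$. In that case
\[
\min\Big\{\sum_{j=1}^k\|g_j\|^2:\ f=g_k\circ\dots\circ g_1\text{ on }I\Big\}
=\beta_L\,\Lambda_r(f).
\]
\item \textnormal{Explicit factorization.} Suppose that $f\ne0$ and
$\Lambda_r(f)<\infty$. For $z\in f(I)$ put
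\[
G_j(z):=\int_0^zw_f(y)^{-(2^{k-j}-1)r}\dd y,\qquad j\in[k].
\]
Let $g_1:=G_1\circ f$ and $g_j:=G_j\circ G_{j-1}^{-1}$ for $j\ge2$, each
extended to $\R$ by constants. Then $f=g_k\circ\dots\circ g_1$, each $g_j$
belongs to $\mH$ with $\|g_j\|^2=\Lambda_r(f)$, and $g_2,\dots,g_k$ are
nondecreasing.
\item \textnormal{Collapse to two factors.} Let $L\ge3$ and $\sigma:=r_{L-1}$.
Then $f\in\mU_L(I)$ if and only if $f=g\circ u$, where $u\in\mU_2(I)$ and $g$
is locally absolutely continuous with $g(0)=0$ and
$\int_\R|g'|^{1+\sigma}\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For monotone absolutely continuous $f$, formula \eqref{eq:area} gives
$\Lambda_r(f)=\int|f'|^{1+r}$. For a zigzag on $[0,1]$ that runs $N$ times
between $0$ and $a>0$ at constant speed, $w_f=N^2a$ on $(0,a)$. This zigzag is
an atom exactly when $a\le N^{-2^{2-L}}$. By part~(iii), nothing is gained by
folding the input in more than one layer: the first profile can do all the
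folding, and the later profiles only stretch the range.
\end{remark}

\subsection{Two Consequences}

Consider data $0=x_0<x_1<\dots<x_n\le1$ and $y_0=0,y_1,\dots,y_n$, not all
zero. Let $z_0<\dots<z_N$ be the distinct values among the $y_i$, and put
$\Delta_a:=z_a-z_{a-1}$. Let $S_i$ be the set of $a\in[N]$ for which
$[z_{a-1},z_a]$ lies between $y_{i-1}$ and $y_i$.

\begin{corollary}[Convex form of single-path interpolation]\label{cor:convex}
Let $L\ge3$, $r:=r_L$ and $\sigma:=r_{L-1}$. The function
\[
\Phi(t):=r\sum_{i=1}^n\frac{\big(\sum_{a\in S_i}t_a\big)^2}{x_i-x_{i-1}}
+(1-r)\sum_{a=1}^N\Delta_a^{1+\sigma}t_a^{-\sigma},
\qquad t\in(0,\infty)^N,
\]
is strictly convex and has a unique minimizer $t^*$. Moreover,
\[
\min\Big\{\sum_{j=1}^{L-1}\|g_j\|^2:\ (g_{L-1}\circ\dots\circ g_1)(x_i)=y_i
\text{ for }i\in[n]\Big\}=\beta_L\Phi(t^*).
\]
An optimal interpolant is $G^{-1}\circ u$. Here $G(0)=0$, the function $G$ is
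affine with increment $t_a^*$ on each $[z_{a-1},z_a]$, and $u$ is the linear
spline through the points $(x_i,G(y_i))$, constant after $x_n$.
\end{corollary}

The size of this program does not depend on the depth. The second consequence
is probabilistic.

\begin{corollary}[Rate function of iterated Brownian motion]\label{cor:ldp}
Let $B_1,\dots,B_{L-1}$ be independent two-sided Brownian motions, and let
$W:=(B_{L-1}\circ\dots\circ B_1)|_I$. As $\varepsilon\downarrow0$, the laws of
$\varepsilon W$ satisfy a large deviation principle in $C_0(I)$ with speed
$\varepsilon^{-(1+r_L)}$ and good rate function $\frac12\beta_L\Lambda_{r_L}$.
\end{corollary}

The principle itself is a standard consequence of Schilder's theorem, and the
contribution here is the evaluation of the rate. For two Brownian motions the
rate is $3\cdot2^{-5/3}\int w_f^{1/3}$.

\section{The Exchange of Width for Depth}\label{sec:exchange}

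By Theorem~\ref{thm:cost} and \eqref{eq:scaling},
\begin{equation}\label{eq:VM}
\mV_M^{(L)}=\big\{f_1+\dots+f_M:\ f_i\in C_0([0,1]),\
\Lambda_{r_L}(f_i)<\infty\big\}.
\end{equation}
In particular, a nowhere differentiable function is not a multiple of an atom
at any depth. Sums behave differently. For $M\ge3$ put
\[
\theta_M:=\frac{M-1}{M-2}\in(1,2].
\]

\begin{theorem}[Exchange rate for H\"older classes]\label{thm:exchange}
Let $0<s<1$, $L\ge2$ and $M\ge3$.
\begin{enumerate}[(i)]
\item \textnormal{Sufficient depth.} If $L\ge\theta_M\log_2(1/s)+4$, then
$C_0^s\subseteq\mV_M^{(L)}$.
\item \textnormal{Necessary depth.} If $L<\theta_M\log_2(1/s)-6$, then
$C_0^s\not\subseteq\mV_M^{(L)}$.
\item \textnormal{Two atoms.} For all $s$ and $L$, one has
$C_0^s\not\subseteq\mV_2^{(L)}$.
\end{enumerate}
\end{theorem}

The counterexamples in parts (ii) and (iii) are explicit self-affine
functions, and no bound is assumed on the coefficients of the atoms. The same
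rate governs the full variation spaces.

\begin{corollary}[Replacing the signed measure by $M$ atoms]\label{cor:hull}
Let $K\ge3$ and $M\ge3$. The inclusion $\mV^{(K)}\subseteq\mV_M^{(L)}$ holds if
$L\ge\theta_MK+3$ and fails if $L<\theta_MK-10$. The inclusion
$\mV^{(K)}\subseteq\mV_2^{(L)}$ fails for every $L$.
\end{corollary}

Restricting the outer measure to $M$ atoms therefore costs $K/(M-2)+O(1)$
additional layers. Three atoms double the depth. To lose only a bounded number
of layers, a number of atoms proportional to $K$ is necessary and sufficient.
The positive statements come from the following construction.

\begin{prop}[Exact representation by $M$ atoms]\label{prop:queue}
Let $0<s<1$, $L\ge3$ and $M\ge3$. Suppose that some $\lambda>1$ satisfies
\begin{equation}\label{eq:condition}
(2^{L-2}-1)\,(s-\lambda^{2-M})>(1-s)\lambda .
\end{equation}
Then there is $C=C(s,L,M,\lambda)$ such that every $f\in C_0^s$ can be written
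as $f=C[f]_s(u_1+\dots+u_M)$ with $u_1,\dots,u_M\in\mU_L$.
\end{prop}

\begin{remark}[Origin of the rate]
The following picture is informal and is not used in the proofs. Say that an
interval of length $e^{-T}$ has scale $T$. A summand that starts to follow the
target at scale $T$ can continue until scale about $2^Ls\,T$. A summand that is
flattened into a staircase at scale $T$ has up to $e^T$ plateau values. It
cannot absorb new oscillations cheaply until their amplitude is below $e^{-T}$,
which happens at scale $T/s$. While it waits, one summand completes its motion
and the other $M-2$ take turns. This requires $(2^Ls)^{M-2}\gtrsim1/s$, that
is, $2^L\gtrsim s^{-\theta_M}$.
\end{remark}

\begin{remark}[Sobolev form of Bary's theorem]
Consider representations $f=\sum_{i=1}^Mg_i\circ u_i$ with $u_i\in W^{1,2}$ and
$g_i\in W^{1,1+\sigma}_{\mathrm{loc}}$. By Theorems~\ref{thm:cost}(iv)
and~\ref{thm:exchange}, the supremum of the $\sigma$ for which all
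$f\in C_0^s$ have such a representation is of exact order $s^{\theta_M}$ as
$s\downarrow0$. For Bary's three terms the order is $s^2$.
\end{remark}

\begin{remark}[Ridge functions]
Theorem~\ref{thm:exchange} also holds for anchored $s$-H\"older ridge functions
on the unit ball of $\R^d$ when all directions are admissible. For the positive
part, represent the profile on $[0,1]$ and on $[-1,0]$ and join the summands at
$0$, which keeps $\Lambda_{r_L}$ finite. For the negative parts, note that the
restriction of a multivariate atom to a radius is a univariate atom.
\end{remark}

\section{Conclusion}

The recursive VBKL dictionary is a sublevel set of one explicit integral, in
which depth appears only as an exponent. This description solves the
minimum-energy problem for one path. It also determines how many layers replace
the outer signed measure on the line. Two questions remain open here: the exact
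critical H\"older exponent for a given pair $(M,L)$, and an equally explicit
formula for the variation norm of a general function.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cost}}

The case $f=0$ is trivial, so let $f\ne0$.

\paragraph{Step 1: a bound for every factorization.}
We show by induction on $k$ that, for all $g_1,\dots,g_k\in\mH$,
\begin{equation}\label{eq:product}
\Lambda_r(g_k\circ\dots\circ g_1)\le\prod_{j=1}^k\|g_j\|^{2\pi_j}.
\end{equation}
For $k=1$ this follows from Lemma~\ref{lem:level}(ii). For $k\ge2$ put
$u:=g_{k-1}\circ\dots\circ g_1$ and $\sigma:=r_{L-1}$. By induction
$\Lambda_\sigma(u)<\infty$, and
\[
\Lambda_r(g_k\circ u)
\stackrel{(a)}{\le}\int|g_k'|^{1+r}w_u^{\,r}
\stackrel{(b)}{\le}\|g_k\|^{1+r}\Lambda_\sigma(u)^{(1-r)/2}.
\]
Inequality (a) is Lemma~\ref{lem:composition}. Inequality (b) is H\"older's
inequality with exponents $2/(1+r)$ and $2/(1-r)$, combined with
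\eqref{eq:scaling}. Since $1+r=2\pi_k$ and $2^{j-1}\sigma(1-r)/2=\pi_j$, the
induction hypothesis gives \eqref{eq:product}.

\paragraph{Step 2: the explicit factorization.}
Suppose that $\Lambda_r(f)<\infty$, and put $a_j:=(2^{k-j}-1)r\in[0,1)$. By
Lemma~\ref{lem:level}(i), the function $w_f^{-a_j}\le1+w_f^{-1}$ is integrable
on $f(I)$. It is positive almost everywhere because $w_f<\infty$ almost
everywhere. Thus Lemma~\ref{lem:range} applies to the functions $G_j$. Since
$1-2a_1=r$ and $a_{j-1}-2a_j=r$, it gives
\[
\Lambda_1(g_1)=\int w_f^{1-2a_1}=\Lambda_r(f),\qquad
\|g_j\|^2=\int_{f(I)}w_f^{a_{j-1}-2a_j}=\Lambda_r(f)\quad(j\ge2).
\]
By Lemma~\ref{lem:level}(ii), also $g_1\in\mH$ and $\|g_1\|^2=\Lambda_r(f)$.
The composition of the $g_j$ is $G_k\circ f=f$. This proves (iii), and together
with \eqref{eq:product} it proves (i) and the first assertion of (ii).

\paragraph{Step 3: the least total energy.}
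The weights $\pi_j$ sum to one. The weighted arithmetic--geometric mean
inequality and \eqref{eq:product} give, for every factorization,
\[
\sum_j\|g_j\|^2\ge\prod_j\big(\|g_j\|^2/\pi_j\big)^{\pi_j}\ge\beta_L\Lambda_r(f).
\]
To attain this value, let $c_0:=1$ and $c_j:=(\beta_L\pi_jc_{j-1})^{1/2}$. Then
$c_k^{2^k}=\prod_j(\beta_L\pi_j)^{2^{j-1}}=1$. Replace the profiles of Step~2
by $y\mapsto c_jg_j(y/c_{j-1})$. The composition is unchanged, and the $j$th
energy becomes $\beta_L\pi_j\Lambda_r(f)$. This proves (ii).

\paragraph{Step 4: two factors.}
Let $f\in\mU_L(I)$. Take $u:=g_1$ from Step~2 and $g:=G_1^{-1}$, extended by
constants. Since $a_1\sigma=r$, Lemma~\ref{lem:range} gives
$\int|g'|^{1+\sigma}=\Lambda_r(f)\le1$. Conversely, let $f=g\circ u$ as in
(iv). Since $1+\sigma=(1+r)/(1-r)$, Lemma~\ref{lem:composition} and H\"older's
inequality give
\[
\Lambda_r(f)\le\Big(\int|g'|^{1+\sigma}\Big)^{1-r}\Lambda_1(u)^r\le1 .
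\]
Part (i) completes the proof.\qed

\subsection{Proofs of Corollaries~\ref{cor:convex} and~\ref{cor:ldp}}

The first sum in $\Phi$ is convex and the second is strictly convex. Every $a$
belongs to some $S_i$, so $\Phi(t)\to\infty$ when a coordinate of $t$ tends to
$0$ or to $\infty$. Hence $t^*$ exists and is unique. By
Theorem~\ref{thm:cost}(ii), it remains to show that $\Phi(t^*)$ is the least
value of $\Lambda_r$ over all interpolants.

Let $f$ be an interpolant with $\Lambda_r(f)<\infty$. Put
$\gamma:=w_f^{-(1-r)/2}=G_1'$, $u:=G_1\circ f$, and
$t_a:=G_1(z_a)-G_1(z_{a-1})$. Then
$|u(x_i)-u(x_{i-1})|=\sum_{a\in S_i}t_a$. By the Cauchy--Schwarz inequality,
the first sum in $\Phi(t)$ is at most $\int|u'|^2=\Lambda_r(f)$. By Jensen's
inequality, the second is at most $\int_{f(I)}\gamma^{-\sigma}=\Lambda_r(f)$.
Thus $\Phi(t^*)\le\Lambda_r(f)$.

Conversely, let $f=G^{-1}\circ u$ be the piecewise affine interpolant in the
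statement, and put $\gamma:=G'$. Almost everywhere on $[z_0,z_N]$,
\[
w_f^r=(\gamma^2w_f)^r(\gamma^{-\sigma})^{1-r}
\le r\gamma^2w_f+(1-r)\gamma^{-\sigma}.
\]
Lemma~\ref{lem:range} gives $\int\gamma^2w_f=\int|u'|^2$, so integration yields
$\Lambda_r(f)\le\Phi(t^*)$. This proves Corollary~\ref{cor:convex}.

For Corollary~\ref{cor:ldp}, put $k:=L-1$. By Schilder's theorem,
$(\eta B_1,\dots,\eta B_k)$ satisfies a large deviation principle in the
locally uniform topology, with speed $\eta^{-2}$ and good rate function
$\frac12\sum_j\|g_j\|^2$ on $\mH^k$ and $\infty$ elsewhere. Composition is
continuous from this topology to $C_0(I)$. The contraction principle
\citep[Theorem~4.2.1]{dembo1998} and Theorem~\ref{thm:cost}(ii) give the rate
$\frac12\beta_L\Lambda_{r_L}$ for $(\eta B_k)\circ\dots\circ(\eta B_1)$. By
Brownian scaling, this process has the law of $\varepsilon W$ with
$\varepsilon=\eta^{2-2^{1-k}}=\eta^{2/(1+r_L)}$.\qed

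\subsection{Proof of Proposition~\ref{prop:queue}}

We may assume that $[f]_s=1$. Put $r:=r_L$, $N_0:=1$, and
$N_j:=2^{\lceil a\lambda^j\rceil}$ for $j\ge1$. For $j\ge0$ put
\[
\ell_j:=2^{j+1},\qquad\delta_j:=\ell_j/N_{j+1},\qquad v_j:=\delta_j^{\,s-1}.
\]
Since $\log_2(N_{j+1}/N_j)\ge a(\lambda-1)\lambda^j-1$, we can fix
$a=a(s,\lambda)$ so large that
\begin{equation}\label{eq:scales}
\delta_j\le1/N_j,\qquad2\ell_jv_j\le v_{j+1}\qquad(j\ge0).
\end{equation}
A \emph{$j$-cell} is one of the $N_j$ closed intervals of the uniform partition
of $[0,1]$.

\paragraph{Step 1: the invariants.}
At stage $j$ we construct functions $h_{1,j},\dots,h_{M,j}\in C_0([0,1])$ that
are affine on every $j$-cell. Each $j$-cell also receives an ordering
$(i_0;i_1,\dots,i_{M-1})$ of $[M]$. The index $i_0$ is moving and the others
wait in a queue. With $R_j:=f-\sum_ih_{i,j}$, we maintain two properties.
\begin{enumerate}[(a)]
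\item On each $j$-cell, $|h_{i_0,j}'|\le v_j$ and the other $M-1$ functions are
constant.
\item If two adjacent $j$-cells have different indices $i_1$, then $R_j$
vanishes at their common endpoint.
\end{enumerate}
At stage $0$ all functions are zero and the ordering is arbitrary.

\paragraph{Step 2: refinement.}
Fix a $j$-cell $Q$ with its ordering. Divide $Q$ into blocks of length
$\delta_j$. This is possible by \eqref{eq:scales}, since all lengths are powers
of two. Each block $[x,x']$ consists of $\ell_j$ cells of the next stage. Let
$[y,x']$ be the last of them. On the block, define the new functions as
follows.
\begin{itemize}
\item The function $h_{i_0,j+1}$ passes affinely from $h_{i_0,j}(x)$ to
$h_{i_0,j}(x')$ on $[x,y]$, and is constant on $[y,x']$.
\item The function $h_{i_1,j+1}$ equals $h_{i_1,j}(x)+R_j(x)$ on $[x,y]$, and
passes affinely to $h_{i_1,j}(x')+R_j(x')$ on $[y,x']$.
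\item The other functions are unchanged.
\end{itemize}
The cells in $[x,y]$ receive the ordering $(i_0;i_2,\dots,i_{M-1},i_1)$. The
cell $[y,x']$ receives the ordering $(i_1;i_2,\dots,i_{M-1},i_0)$.

At a block endpoint, the only change is that $R_j$ is added to the function
with index $i_1$. By (b), the definitions on adjacent $j$-cells agree at their
common endpoint. Since $R_j(0)=0$, the new functions lie in $C_0([0,1])$.
Moreover, $R_{j+1}$ vanishes at all block endpoints, in particular at the
endpoints of $Q$. As $M\ge3$, all new cells in $Q$ have the same first waiting
index $i_2$. This proves (b) at stage $j+1$.

On a block, $f$ oscillates by at most $\delta_j^s$, and $h_{i_0,j}$ by at most
$v_j\delta_j=\delta_j^s$. Hence $|R_j(x')-R_j(x)|\le2\delta_j^s$, and on $Q$
\begin{equation}\label{eq:slopes}
|h_{i_0,j+1}'|\le2v_j,\qquad|h_{i_1,j+1}'|\le2\ell_jv_j .
\end{equation}
By \eqref{eq:scales} this proves (a) at stage $j+1$. The values of
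$\sum_ih_{i,j+1}$ at $x$, $y$ and $x'$ all lie within $\delta_j^s$ of $f(x)$,
and the sum is affine between these points. Therefore
\begin{equation}\label{eq:residual}
\|R_{j+1}\|_\infty\le2\delta_j^s .
\end{equation}

\paragraph{Step 3: the new pieces use few values.}
Fix $i\in[M]$ and $j\ge M-2$. The nonconstant pieces of $h_{i,j+1}$ are of two
kinds. The old pieces, on blocks where $i_0=i$, cover the same values as
before, with slopes multiplied by $\ell_j/(\ell_j-1)$. The new pieces lie on
the last cells of the blocks where $i_1=i$. Outside a finite set of values,
\begin{equation}\label{eq:wrec}
w_{h_{i,j+1}}=\frac{\ell_j}{\ell_j-1}\,w_{h_{i,j}}+\widetilde w,
\end{equation}
where $\widetilde w$ is the contribution of the new pieces. By \eqref{eq:area}
and \eqref{eq:slopes}, $\int\widetilde w\le(2\ell_jv_j)^2$.

Let $Q$ be a $j$-cell with $i_1=i$, and let $Q^*$ be the $(j-M+2)$-cell that
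contains it. The index $i$ was last in the queue of $Q^*$. In the $M-2$
refinements that lead from $Q^*$ to $Q$, it held the positions $M-1,\dots,2$,
so its function was not modified. Hence the value of $h_{i,j}$ on $Q$ is the
constant value of $h_{i,j-M+2}$ on $Q^*$. There are at most $N_{j-M+2}$ such
values, and the new pieces stay within $\|R_j\|_\infty$ of them. By
\eqref{eq:residual}, the function $\widetilde w$ vanishes outside a set of
measure $4N_{j-M+2}\delta_{j-1}^s$. H\"older's inequality now gives
\[
\int\widetilde w^{\,r}\le\varepsilon_j
:=\big(4N_{j-M+2}\,\delta_{j-1}^s\big)^{1-r}(2\ell_jv_j)^{2r}.
\]

\paragraph{Step 4: passage to the limit.}
By the choice of the scales,
\[
\log_2\varepsilon_j
=a\lambda^j\big[(1-r)(\lambda^{2-M}-s)+2r(1-s)\lambda\big]+O(j).
\]
Since $(1-r)/(2r)=2^{L-2}-1$, the bracket is negative by \eqref{eq:condition}.
Thus $\sum_j\varepsilon_j<\infty$. By \eqref{eq:wrec} and the subadditivity of
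$t\mapsto t^r$,
\[
\Lambda_r(h_{i,j+1})\le\frac{\ell_j}{\ell_j-1}\Lambda_r(h_{i,j})+\varepsilon_j
\qquad(j\ge M-2).
\]
The product $\prod_j\ell_j/(\ell_j-1)$ converges. The function $h_{i,M-2}$ is
$v_{M-2}$-Lipschitz, so H\"older's inequality gives
$\Lambda_r(h_{i,M-2})\le v_{M-2}^{1+r}$. Hence there is $C$, independent of
$f$, with $\Lambda_r(h_{i,j})\le C^{1+r}$ for all $i$ and all $j\ge M-2$.
Theorem~\ref{thm:cost}(i) shows that $h_{i,j}/C\in\mU_L$. By the compactness in
\eqref{eq:source}, these functions converge uniformly to atoms $u_i$ along a
common subsequence. By \eqref{eq:residual}, $f=C(u_1+\dots+u_M)$.\qed

\subsection{Proof of Theorem~\ref{thm:exchange}(i)}

Take $\lambda:=(2/s)^{1/(M-2)}$ and put $T:=(2/s)^{\theta_M}$. Condition
\eqref{eq:condition} becomes $2^{L-2}-1>(1-s)T$. Since $\theta_M\le2$, the
hypothesis gives $2^{L-2}\ge T$. Since $sT>2$, we have $T-1>(1-s)T$.
Proposition~\ref{prop:queue} applies.\qed

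\subsection{Proof of Theorem~\ref{thm:exchange}(ii) and (iii)}\label{sec:lower}

\paragraph{Step 1: common setting.}
Let $q>1$, and let $b\ge4$ be an even integer such that $b^q$ is an even
integer. From now on, a \emph{cell of level $n$} is a closed interval of the
uniform partition of $[0,1]$ with mesh $b^{-qn}$. Let $F\in C_0^{1/q}$ be the
function of Lemma~\ref{lem:test}. It has oscillation $b^{-n}$ on every cell of
level $n$.

Put $r:=r_L$, and fix positive integers $\kappa$ and $\tau$ with
\begin{equation}\label{eq:kappa}
\kappa qr\ge1,\qquad(q-1)\tau\ge q+3 .
\end{equation}
Suppose that $F\in\mV_M^{(L)}$ for some $M\ge2$. By \eqref{eq:VM}, we can write
$F=f_1+\dots+f_M$ with $\Lambda_r(f_i)\le\Gamma$ for some $\Gamma\in[1,\infty)$.

Call a value \emph{$m$-slow for $f_i$} if it lies outside the set $Z_V(f_i)$ of
Lemma~\ref{lem:fast}, where $V=b^{qm}$. By that lemma and \eqref{eq:kappa},
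\begin{equation}\label{eq:fast}
\big|\{z:\ z\text{ is not $m$-slow for }f_i\}\big|\le2\Gamma b^{-m/\kappa}.
\end{equation}
If $f_i(x)$ is $m$-slow, then $|f_i(y)-f_i(x)|\le b^{qm}|y-x|$ for all $y$.
Consequently, if $f_i$ takes an $m$-slow value on a cell $Q$ of level $n$, then
\begin{equation}\label{eq:freeze}
\osc(f_i,Q)\le2b^{q(m-n)} .
\end{equation}
We say that $f_i$ \emph{carries} a cell $Q$ of level $n$ \emph{at pace $m$} if
the $m$-slow values in $f_i(Q)$ have measure at least $b^{-n}/(2M)$. This
property persists when $m$ increases, and it implies
\begin{equation}\label{eq:carry}
\osc(f_i,Q)\ge b^{-n}/(2M).
\end{equation}
If $n\ge\tau m$, the right-hand side of \eqref{eq:freeze} is at most
$2b^{-n-3m}$. Comparing this with \eqref{eq:carry}, we obtain:
\begin{equation}\label{eq:impossible}
\text{if $n\ge\tau m$ and $b^m>4M$, no summand carries a cell of level $n$ at
pace $m$.}
\end{equation}
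We contradict \eqref{eq:impossible} by means of Lemma~\ref{lem:handover}. When
all but two summands are almost constant, that lemma passes the role of carrier
from one of the two to the other. The new pace depends only on the old pace,
and not on the level of the new cell.

\paragraph{Step 2: two atoms.}
Let $M=2$. Choose a rational $q\in(1,1/s]$, and then $\kappa$ and $\tau$ as in
\eqref{eq:kappa}. Choose $b\ge3^{\tau(\tau+3)\kappa}$ such that $b$ and $b^q$
are powers of two. Then $F\in C_0^s$. Suppose that $F\in\mV_2^{(L)}$.

One summand, say $f_1$, has oscillation at least $1/2$ on $[0,1]$. By
\eqref{eq:fast}, it carries $[0,1]$ at some integer pace $m$ with
$b^m>400\Gamma$. Put $m':=(\tau+3)\kappa m$ and $n':=\tau m'$, so that
$3^{n'}\le b^m$. By Lemma~\ref{lem:handover}, the summand $f_2$ carries a cell
of level $n'$ at pace $m'$. This contradicts \eqref{eq:impossible} and
proves~(iii).

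\paragraph{Step 3: parameters for $M\ge3$.}
Put
\[
\ell:=\lfloor\log_2(1/s)\rfloor,\qquad
e:=\Big\lfloor\frac{\ell-2}{M-2}\Big\rfloor-4,\qquad q:=2^\ell .
\]
Under the hypothesis of (ii),
\[
\ell+e+2\ge\ell+\frac{\ell-1}{M-2}-3\ge\theta_M\ell-4
\ge\theta_M\log_2(1/s)-6>L .
\]
Hence $2\le L\le\ell+e+1$, which also forces $\ell\ge1$. Since $1/q\ge s$, we
have $F\in C_0^s$ for every even $b\ge4$.

Suppose first that $e<0$, so that $p:=2^{L-2}<q$. A profile of norm at most one
is $\frac12$-H\"older with constant one. An atom $u$ with first profile $g_1$
therefore satisfies $|u(x)-u(y)|^p\le|g_1(x)-g_1(y)|$. Since $g_1$ has bounded
variation on $[0,1]$, every element of $\mV_M^{(L)}$ has finite $p$-variation.
The $p$th powers of the increments of $F$ over the cells of level $n$ sum to
$b^{(q-p)n}\to\infty$. Thus $F\notin\mV_M^{(L)}$.

Now let $e\ge0$. Put $\kappa:=2^e$, $\mu:=16\kappa$ and $\tau:=2$, and take an
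even $b\ge3^\mu$. By the definition of $e$,
\begin{equation}\label{eq:q}
q\ge4\mu^{M-2}.
\end{equation}
Since $\kappa q\ge2^{L-1}$ and $q\ge5$, condition \eqref{eq:kappa} holds.
Suppose that $F\in\mV_M^{(L)}$, and choose an integer $n_0$ with
$b^{n_0}>200M\Gamma$. Define
\[
n_j:=\mu^jn_0\quad(j\ge0),\qquad
m_j:=2\kappa n_j\quad(j\le M-2),\qquad
m_{j+1}:=8\kappa m_j\quad(j\ge M-2).
\]
After $j=M-2$, the ratio $m_j/n_j$ is halved at each step. With $J:=M+e$ we
therefore have
\begin{equation}\label{eq:levels}
n_J=2m_J,\qquad\text{and}\qquad
n_j\le m_j,\quad2m_j\le n_{j+1}\le\mu m_j\quad\text{for }j<J.
\end{equation}

\paragraph{Step 4: a chain of carriers.}
We construct cells $Q_0\supset\dots\supset Q_J$ of levels $n_0,\dots,n_J$ and
indices $i_0,\dots,i_J\in[M]$ such that
\begin{enumerate}[(A)]
\item $f_{i_j}$ carries $Q_j$ at pace $m_j$;
\item if $j\ge1$, then $f_{i_{j-1}}$ takes an $m_{j-1}$-slow value on $Q_j$.
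\end{enumerate}

Let $Q_0$ be any cell of level $n_0$. For $1\le j\le M-2$, let $Q_j$ be any
cell of level $n_j$ in $Q_{j-1}$ that satisfies (B). Such a cell exists by (A)
for $j-1$. In both cases, choose $i_j$ with
$\osc(f_{i_j},Q_j)\ge b^{-n_j}/M$. By \eqref{eq:fast}, the values that are not
$m_j$-slow have measure at most $2\Gamma b^{-2n_j}\le b^{-n_j}/(2M)$. This
gives (A) for all $j\le M-2$.

Now suppose that the chain has been constructed up to an index $j$ with
$M-2\le j<J$. For $p<j$,
\begin{equation}\label{eq:rest}
\osc(f_{i_p},Q_{p+1})
\stackrel{(a)}{\le}2b^{-qn_{p+1}/2}
\stackrel{(b)}{\le}2b^{-2n_{p+M-1}}
\le\frac{b^{-n_{p+M-1}}}{4M}.
\end{equation}
Inequality (a) combines (B), \eqref{eq:freeze} and $2m_p\le n_{p+1}$, and
inequality (b) is \eqref{eq:q}. By \eqref{eq:carry} and \eqref{eq:rest}, the
summand $f_{i_p}$ cannot carry $Q_{p'}$ for $p<p'\le\min\{j,p+M-1\}$. Hence the
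$M-1$ indices $i_{j-M+2},\dots,i_j$ are distinct. Let $i_{j+1}$ be the
remaining element of $[M]$.

For $j-M+2\le p<j$ we have $p+M-1\ge j+1$. So \eqref{eq:rest} shows that every
summand other than $f_{i_j}$ and $f_{i_{j+1}}$ has oscillation at most
$b^{-n_{j+1}}/(4M)$ on $Q_j$. By \eqref{eq:levels} and $b\ge3^\mu$, the other
hypotheses of Lemma~\ref{lem:handover} hold with $n=n_j$, $m=m_j$ and
$n'=n_{j+1}$. The lemma gives a cell $Q_{j+1}$ that satisfies (B) and is
carried by $f_{i_{j+1}}$ at pace $5\kappa m_j\le m_{j+1}$. This completes the
construction.

Since $n_J=2m_J$, property (A) for $j=J$ contradicts \eqref{eq:impossible}.
This proves (ii).\qed

\subsection{Proof of Corollary~\ref{cor:hull}}

If $L\ge\theta_MK+3$, then $L\ge\theta_M(K-1)+4$. The inclusion follows from
\eqref{eq:source} and Theorem~\ref{thm:exchange}(i) with $s=2^{1-K}$.

For the negative statements, let $2^{2-K}<s<1$. Then $(2^{K-2}-1)s>1-s$. Thus
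\eqref{eq:condition} holds at depth $K$ if $\lambda$ is close to one and the
number of atoms is then taken large. Proposition~\ref{prop:queue} gives
$C_0^s\subseteq\mV^{(K)}$, and Theorem~\ref{thm:exchange}(iii) settles the case
of two atoms. If $L<\theta_MK-10$, then $L<\theta_M(K-2)-6$. Hence
$L<\theta_M\log_2(1/s)-6$ for $s$ close enough to $2^{2-K}$, and
Theorem~\ref{thm:exchange}(ii) applies.\qed

\appendix
\section{Internal Lemmas}\label{app:lemmas}

\begin{lemma}[Elementary properties of the level-set slope]\label{lem:level}
Let $f:I\to\R$ be continuous.
\begin{enumerate}[(i)]
\item If $w_f<\infty$ almost everywhere, then $w_f>0$ almost everywhere on
$f(I)$, and $\int_{f(Q)}w_f^{-1}\le|Q|$ for every compact interval
$Q\subseteq I$.
\item One has $\Lambda_1(f)<\infty$ if and only if $f$ is absolutely continuous
with $f'\in L^2(I)$. In that case $\Lambda_1(f)=\int_I|f'|^2$.
\end{enumerate}
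\end{lemma}

\begin{proof}
(i) The set $f(I\setminus D_f)\subseteq\{w_f=\infty\}$ is null. By
\eqref{eq:area} with $\phi=\mathbf 1_{\{f'=0\}}$, the set $f(\{f'=0\})$ is null
as well. For every other $z\in f(Q)$ we have $w_f(z)>0$ and
$w_f(z)^{-1}\le\sum_{x\in Q\cap f^{-1}(z)}|f'(x)|^{-1}$. Now apply
\eqref{eq:area} with $\phi=|f'|^{-1}\mathbf 1_{Q\cap\{f'\ne0\}}$.

(ii) Under either condition the set $f(I\setminus D_f)$ is null, so
\eqref{eq:area} gives $\Lambda_1(f)=\int_{D_f}|f'|^2$. It also gives
$|f(y)-f(x)|\le|f([x,y]\cap D_f)|\le\int_{[x,y]\cap D_f}|f'|$ for $x<y$. If
$\Lambda_1(f)<\infty$, then $|f'|$ is integrable on $D_f$, and so $f$ is
absolutely continuous.
\end{proof}

\begin{lemma}[Composition inequality]\label{lem:composition}
Let $u:I\to\R$ be continuous with $w_u<\infty$ almost everywhere. Let
$g:\R\to\R$ be locally absolutely continuous, and let $0<r\le1$. Then
$\Lambda_r(g\circ u)\le\int_\R|g'|^{1+r}w_u^{\,r}$.
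\end{lemma}

\begin{proof}
Let $E$ be the null set of all $y$ at which $w_u(y)=\infty$ or $g$ has no
finite derivative. Then $g(E)$ is null. For $z\notin g(E)$ the chain rule
applies at every point of $(g\circ u)^{-1}(z)$, and therefore
\[
w_{g\circ u}(z)^r=\Big(\sum_{y\in g^{-1}(z)}|g'(y)|\,w_u(y)\Big)^r
\le\sum_{y\in g^{-1}(z)}|g'(y)|^rw_u(y)^r .
\]
Integrate in $z$, and apply \eqref{eq:area} to $g$ on an interval containing
$u(I)$.
\end{proof}

\begin{lemma}[Reparametrization of the range]\label{lem:range}
Let $f\in C_0(I)$ be nonzero with $w_f<\infty$ almost everywhere. Let $\gamma$
and $\widetilde\gamma$ be integrable and almost everywhere positive on $f(I)$.
Let $G$ and $\widetilde G$ be their primitives that vanish at $0$. Then
$\widetilde G\circ G^{-1}$ is absolutely continuous and, for $p\ge1$,
\[
\int_{G(f(I))}\big|(\widetilde G\circ G^{-1})'\big|^p
=\int_{f(I)}\widetilde\gamma^{\,p}\gamma^{1-p},\qquad
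\Lambda_1(G\circ f)=\int_{f(I)}\gamma^2w_f .
\]
\end{lemma}

\begin{proof}
We have $|G(E)|=\int_E\gamma$ for Borel sets $E$, and likewise for
$\widetilde G$. Hence $G$, $G^{-1}$ and $\widetilde G$ map null sets to null
sets. The function $\widetilde G\circ G^{-1}$ is continuous, monotone, and has
the same property, so it is absolutely continuous. For almost every $z$, its
derivative at $G(z)$ is $\widetilde\gamma(z)/\gamma(z)$, and the chain rule
gives $w_{G\circ f}(G(z))=\gamma(z)w_f(z)$. Both identities follow from the
substitution $y=G(z)$.
\end{proof}

\begin{lemma}[Few values are crossed quickly]\label{lem:fast}
Let $h:[0,1]\to\R$ be continuous with $\Lambda_r(h)<\infty$, and let $V>0$. Let
$Z_V(h)$ be the union of the closed intervals with endpoints $h(x)$ and $h(y)$,
taken over all pairs with $|h(x)-h(y)|>V|x-y|$. Then $Z_V(h)$ is a Borel set
and $|Z_V(h)|\le2V^{-r}\Lambda_r(h)$.
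\end{lemma}

\begin{proof}
Let $Y$ be one of these intervals. Lemma~\ref{lem:level}(i) gives
$\int_Yw_h^{-1}\le|x-y|<|Y|/V$. Jensen's inequality for the convex function
$t\mapsto t^{-r}$ then gives $\int_Yw_h^r\ge V^r|Y|$. A union of nondegenerate
intervals differs from the union of their interiors by a countable set, so
$Z_V(h)$ is Borel. Every compact subset of the union of the interiors is
covered by finitely many of the intervals, and these can be chosen so that no
point lies in more than two. Summing the last inequality over such a cover
proves the bound.
\end{proof}

The next function is self-affine in the sense of \citet{kono1986}. Its
generator is chosen so that the function spends most of its time near few
values.

\begin{lemma}[The test function]\label{lem:test}
Let $q>1$, and let $b\ge4$ and $b^q$ be even integers. There is
$F\in C_0^{1/q}$ with the following properties.
\begin{enumerate}[(i)]
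\item For each cell $Q$ of level $n$, the set $F(Q)$ is an interval of length
$b^{-n}$ whose endpoints are the values of $F$ at the endpoints of $Q$.
\item For all integers $n,t\ge0$ there is a set $E_{n,t}$ with
$|E_{n,t}|\le2^nb^{-(q-1)t}$ such that $F([0,1]\setminus E_{n,t})$ is covered
by $3^nb^t$ intervals of length $b^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi\in C_0([0,1])$ be affine on each cell of level $1$. Its increments
are $1/b,-1/b,1/b,\dots,-1/b$ on the first $b^q-b$ cells, and $1/b$ on each of
the last $b$ cells. Then $0\le\varphi\le1$ and $\varphi(1)=1$. Put $F_0(x):=x$.
On each cell $[x_0,x_1]$ of level $n$, put
\[
F_{n+1}(x):=F_n(x_0)+\big(F_n(x_1)-F_n(x_0)\big)\,\varphi\big(b^{qn}(x-x_0)\big).
\]
The increment of $F_n$ over this cell is $\pm b^{-n}$. All later functions have
the same values at $x_0$ and $x_1$, and stay between these values on the cell.
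Hence $F_n$ converges uniformly to a function $F$ that satisfies (i). If
$b^{-q(n+1)}<|x-y|\le b^{-qn}$, then (i) gives
$|F(x)-F(y)|\le2b^{-n}\le2b|x-y|^{1/q}$.

A cell of level $n$ is specified by $n$ digits in base $b^q$. Call the $b$
largest digits \emph{rare}. Let $E_{n,t}$ be the union of the cells with more
than $t$ rare digits. A uniformly chosen digit is rare with probability
$b^{1-q}$, so a union bound over the positions gives the bound on $|E_{n,t}|$.
By the recursion, $F(Q)$ is determined once each position is marked as rare,
even or odd, and the rare digits are specified. With at most $t$ rare digits,
there are at most $3^nb^t$ possibilities.
\end{proof}

\begin{lemma}[Handover between two summands]\label{lem:handover}
In the setting of Step~1 of Section~\ref{sec:lower}, let $n,m,n'$ be
nonnegative integers with
\[
n\le m,\qquad n'\ge\tau m,\qquad3^{n'}\le b^m,\qquad b^m>200M\Gamma .
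\]
Suppose that $f_i$ carries a cell $Q$ of level $n$ at pace $m$. Let $i'\ne i$,
and suppose that every summand other than $f_i$ and $f_{i'}$ has oscillation at
most $b^{-n'}/(4M)$ on $Q$. Then there is a cell $Q'\subseteq Q$ of level $n'$
on which $f_i$ takes an $m$-slow value, and which $f_{i'}$ carries at pace
$m':=(\tau+3)\kappa m$.
\end{lemma}

\begin{proof}
Put $\eta:=b^{-n'}$ and $S:=F-f_i-f_{i'}$, so that $\osc(S,Q)\le\eta/4$. Let
$E$ be the set of $x\in Q$ for which $f_i(x)$ is $m$-slow. Then $f_i$ is
$b^{qm}$-Lipschitz on $E$, and $|f_i(E)|\ge b^{-m}/(2M)$.

We first find a set on which $f_i$ takes many values and $F$ takes few. By
Lemma~\ref{lem:test}(ii) and \eqref{eq:kappa},
\[
\big|f_i(E\cap E_{n',\tau m})\big|
\le b^{qm}\,2^{n'}\,b^{-(q+3)m}\le b^{-2m}\le\frac{b^{-m}}{4M}.
\]
Hence $E':=E\setminus E_{n',\tau m}$ satisfies $|f_i(E')|\ge b^{-m}/(4M)$,
while $F(E')$ is covered by $b^{(\tau+1)m}$ intervals of length $\eta$.

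Next we show that $f_{i'}$ must make up the difference. Consider the cells
$Q'\subseteq Q$ of level $n'$ that meet $E$. On each of them, \eqref{eq:freeze}
gives $\osc(f_i,Q')\le2\eta b^{-3m}\le\eta/4$. Since $\osc(F,Q')=\eta$, the
interval $f_{i'}(Q')$ has length between $\eta/2$ and $3\eta/2$. Choose a
maximal pairwise disjoint family among these intervals, and let $N$ be its
size. By maximality, $f_{i'}(E)$ is covered by $N$ intervals of length
$9\eta/2$. Since $f_i=F-f_{i'}-S$, the set $f_i(E')$ is covered by
$Nb^{(\tau+1)m}$ intervals of length $6\eta$. Therefore
\[
\frac{N\eta}4\ge\frac{b^{-(\tau+2)m}}{96M}>2\Gamma b^{-(\tau+3)m}.
\]
By \eqref{eq:fast}, the right-hand side bounds the measure of the values that
are not $m'$-slow for $f_{i'}$. In one of the $N$ disjoint intervals
$f_{i'}(Q')$, these values thus have measure less than $\eta/4$. The $m'$-slow
values in that interval have measure at least $\eta/4\ge\eta/(2M)$. The
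corresponding cell $Q'$ meets $E$, so it has both required properties.
\end{proof}

\end{document}
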